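\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\numberwithin{equation}{section}

\title{Tight Anytime Rate in Subgradient Norm of Deterministic\\ Proximal Methods with Polynomial Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
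Gu and Yang proved that the $N$th step of the proximal point algorithm yields a subgradient of norm at most $R/\sum_{i=1}^N\alpha_i$, where the $\alpha_i$ are the step sizes and $R$ bounds the initial distance to a minimizer.
We ask how far another method can improve this bound for all large $N$ simultaneously.
We consider deterministic methods that know $R$ and take one proximal step per iteration, with prescribed step sizes.
We measure the subgradient from the latest step, in the worst case over all dimensions.
For arbitrary step sizes, the improvement factor cannot stay above $(1+\delta)\sqrt{8\ln N}$ for any $\delta>0$.
For step sizes $\alpha_k=k^{p-1+o(1)}$ with $p>0$, an unbounded improvement is possible.
The best factor is $\sqrt{8p\ln N/(p+1)}$, and a method with clipped momentum comes arbitrarily close to this constant.
In particular, for a constant step size $\alpha$, the optimal rate in this sense is $R/(2\alpha N\sqrt{\ln N})$.

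\bigskip

\noindent\textbf{Keywords:}
proximal point algorithm, subgradient norm, anytime convergence, lower complexity bound, tight convergence rate.
\end{abstract}

\section{Introduction}

Let $\mathcal{F}_{0,\infty}(\R^n)$ be the class of closed proper convex functions on $\R^n$.
We are concerned with the problem
\begin{equation*}
\min_{x\in\R^n} f(x),\qquad f\in\mathcal{F}_{0,\infty}(\R^n),
\end{equation*}
when $f$ is accessed through its proximal mapping
\begin{equation*}
\prox_{\alpha f}(y)=\argmin_{x\in\R^n}\Bigl\{\alpha f(x)+\frac12\|x-y\|^2\Bigr\},\qquad \alpha>0.
\end{equation*}
Throughout, a sequence $\{\alpha_i\}_{i\ge1}$ of positive step sizes is prescribed, and
\begin{equation*}
T_k:=\alpha_1+\cdots+\alpha_k.
\end{equation*}
We write $t_+=\max\{t,0\}$, and $\iota_H$ is the indicator function of a set $H$.
The norm is the standard Euclidean one, except in Subsection~\ref{sec:ext}.

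\begin{definition}\label{def:method}
A \emph{deterministic proximal method} $\M$ chooses, for $k=1,2,\ldots$, a point $y_k\in\R^n$ and computes
\begin{equation}\label{step}
x_k=\prox_{\alpha_kf}(y_k),\qquad g_k=\frac{y_k-x_k}{\alpha_k}\in\partial f(x_k).
\end{equation}
The point $y_k$ may be any function of the dimension $n$, the starting point $x_0$, a radius $R>0$, the whole sequence of step sizes, and the previous answers $(x_i,f(x_i))$, $1\le i<k$.
The \emph{worst-case residual} of $\M$ at step $N$ is
\begin{equation*}
\E_N=\E_N(\M):=\sup\frac{\|g_N\|}{R},
\end{equation*}
where the supremum is over all $n$, $x_0$, $R$ and all $f\in\mathcal{F}_{0,\infty}(\R^n)$ having a minimizer $x_*$ with $\|x_0-x_*\|\le R$.
\end{definition}

The method is not told when it will be stopped.
A bound on $\E_N(\M)$ that holds for all large $N$ is called an \emph{anytime} rate.
The choice $y_k=x_{k-1}$ gives the proximal point algorithm (PPA) of Martinet \cite{Mar70} and Rockafellar \cite{Roc76}.
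On the dual of a problem with linear equality constraints, \eqref{step} is an augmented Lagrangian step, and $\|g_k\|$ is the constraint violation of the $k$th primal iterate.
An anytime rate then controls the infeasibility of every sufficiently late primal iterate.

\subsection{Convergence with and without a fixed horizon}

The following result settled a conjecture of Taylor, Hendrickx and Glineur \cite[Conjecture~4.2]{THG17}.
See also \cite[Theorem~2.2]{Gul91}, and \cite{BUGDT26} for a short proof.

\begin{theorem}[{Gu and Yang \cite[Theorem~4.1]{GY23}}]\label{thm:GY}
For all positive step sizes and every $N\ge1$, the PPA satisfies $\|g_N\|\le R/T_N$ whenever $\|x_0-x_*\|\le R$ for some minimizer $x_*$.
\end{theorem}

\noindent A one-dimensional example attains this bound, so $\E_N(\mathrm{PPA})=1/T_N$.

For a constant step size, \eqref{step} amounts to evaluating the gradient of the Moreau envelope of $f$, and results on smooth minimization apply.
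If the horizon $N$ is fixed in advance, the rate $O(1/N^2)$ is attainable \cite{KF21,NGGD21}.
The Lemniscate method of Kim, Ryu and Das Gupta \cite{KRD26} has this rate, and Grimmer, Jo and Park \cite{GJP26} proved that it is optimal among methods with preassigned coefficients.
By doubling the horizon and storing the best point, one obtains $O(1/N^2)$ for $\min_{k\le N}\|g_k\|$.
Relaxation alone gives $O(N^{-\log_2(1+\sqrt2)})$ along a geometric sequence of horizons \cite{WMYZ24}.
In contrast to Theorem~\ref{thm:GY}, these results do not bound every $g_N$ of a single run.

For smooth functions with a bounded initial \emph{function value gap}, Diakonikolas and Wang \cite{DW22} conjectured that horizon-independent preassigned coefficients cannot improve the order of the last gradient norm of gradient descent.
Building on the overshooting examples of Kornowski and Shamir \cite{KS24}, Tsai et al.\ \cite{TFZH26} ruled out an anytime improvement for gradient descent with positive step sizes.
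They point out that their bound does not cover the initial distance condition.
Vernimmen and Glineur \cite{VG26} obtained the sharp anytime constant for all nonadaptive linear-span methods under the function value gap condition.
The lower bounds just quoted are one-dimensional.

\subsection{Contribution and organization}

The results above suggest that $1/T_N$ might be the optimal anytime order.
We show that it is not, and we determine how much can be gained.
First, for arbitrary positive step sizes, every deterministic proximal method satisfies
\begin{equation}\label{main1}
\limsup_{N\to\infty}\;T_N\sqrt{\ln N}\;\E_N(\M)\ge\frac1{\sqrt8}.
\end{equation}
Second, if
\begin{equation}\label{poly}
\alpha_k=k^{p-1+o(1)}\quad\text{for some }p>0,
\end{equation}
then the order and the constant can both be identified:
\begin{equation}\label{main2}
\inf_{\M}\;\limsup_{N\to\infty}\;T_N\sqrt{\ln N}\;\E_N(\M)=\sqrt{\frac{p+1}{8p}}.
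\end{equation}
For a constant step size the right-hand side is $1/2$.
The same constant is then optimal for deterministic first-order methods on $L$-smooth convex functions with $L$ and $R$ known (Corollary~\ref{cor:smooth}).

To our knowledge, neither an anytime rate $o(1/T_N)$ nor a matching lower bound was available before.
The lower bounds need no span assumption, but they use a dimension that grows with $N$.
The upper bound needs $R$: a method that ignores $R$ gains at most a factor of two when $T_N\to\infty$ (Proposition~\ref{prop:noR}).

Several ingredients are classical.
Maxima of affine functions and adaptively chosen rotations go back to Nemirovski and Yudin \cite{NY83}.
Punishing a long step by an overshoot is the idea behind \cite{KS24,TFZH26,VG26}.
Our method is a damped variant of G\"uler's accelerated PPA \cite{Gul92}, and its potential is modeled on the energies used for inertial dynamics with large friction \cite{SBC16,ACPR18}.
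What we add is a family of functions on which every method must travel a long distance at a limited speed, and a momentum rule that matches this distance, including the constant.

Section~\ref{sec:lower} constructs the worst-case functions.
Section~\ref{sec:upper} presents the method and its basic estimates.
Section~\ref{sec:proof} proves \eqref{main1} and \eqref{main2} and extends them to weighted norms and smooth functions.
Section~\ref{sec:conc} concludes.

\section{The worst-case functions}\label{sec:lower}

\subsection{Heuristics}

This subsection only explains where the rate comes from; the proofs do not rely on it.
Let $R=1$ and $\alpha_k\equiv1$.
The domain of $f$ may end just beyond the points seen so far.
Hence a method that guarantees $\|g_k\|\le\epsilon_k$ can advance only about $\epsilon_k$ into unexplored territory at step $k$.

A part of $f$ with slope about $1/K^2$ can be hidden during the first $K$ steps.
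We shape this part as a winding valley inside the unit ball, along which the slope falls from $1/K^2$ to $1/N$.
Its length can be as large as $\sqrt{\frac12\ln(N/K^2)}$.
To beat the PPA at step $N$, the method must reach the end of the valley, so
\begin{equation*}
\sum_{k=K+1}^N\epsilon_k\gtrsim\sqrt{\tfrac12\ln(N/K^2)}.
\end{equation*}
For $\epsilon_k=c/(k\sqrt{\ln k})$, the most restrictive choice is $K=N^{1/4}$, and it gives $c\ge1/2$.

\subsection{The construction}

Fix integers $2\le K<N$, numbers $s,\eta>0$, and numbers $\epsilon_{K+1},\ldots,\epsilon_N\ge0$.
Define the increasing sequence
\begin{equation}\label{tau}
\tau_K=KT_K,\qquad \tau_k=\Bigl(1+\frac{\alpha_k\epsilon_k}{s}\Bigr)\tau_{k-1}+\alpha_k,\quad K<k\le N,
\end{equation}
and assume that
\begin{equation}\label{budget}
10s^2+5\eta^2+2s^2\ln\frac{\tau_{N-1}}{\tau_K}\le1.
\end{equation}
Put $\Delta=(2s^2+\eta^2)/\tau_K$ and $b_k=(2-k/K)\Delta$ for $1\le k\le K$.
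Define $\gamma_k>0$ by
\begin{equation*}
\gamma_k^2=\frac{\Delta}{K\alpha_k}\quad(1\le k<K),\qquad
\gamma_k^2=\frac{s^2}{\tau_k^2}+\frac{\eta^2}{\tau_N^2}\quad(K\le k\le N).
\end{equation*}
With $\gamma_{N+1}=0$, let $\omega_k=(\gamma_k^2-\gamma_{k+1}^2)^{1/2}>0$ for $K\le k\le N$.

Let $e_1,\ldots,e_N$ be the standard basis of $\R^N$, and write $u^{(j)}=\langle u,e_j\rangle$.
Set
\begin{gather*}
v_k=\gamma_ke_k\quad(1\le k<K),\qquad v_k=\sum_{j=k}^N\omega_je_j\quad(K\le k\le N),\\
\xi=\sum_{j=1}^{K-1}\frac{b_j}{\gamma_j}e_j+\sum_{j=K}^N\tau_j\omega_je_j.
\end{gather*}
Note that $\|v_k\|=\gamma_k$.
Our basic function is
\begin{equation*}
\phi(u)=\max\{0,\ell_1(u),\ldots,\ell_N(u)\},\qquad \ell_k(u)=\langle v_k,\xi-u\rangle.
\end{equation*}
It is minimized at $\xi$.
The pieces with $k\ge K$ form the valley, and those with $k<K$ hide it.

We record two estimates.
Since $\sum_{j<K}\gamma_j^{-2}\le\tau_K/\Delta$ and $b_j\le2\Delta$,
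\begin{equation}\label{xinorm}
\|\xi\|^2\le4\Delta\tau_K+s^2\sum_{j=K}^{N-1}\Bigl(1-\frac{\tau_j^2}{\tau_{j+1}^2}\Bigr)+s^2+\eta^2\le1.
\end{equation}
For the last inequality, bound the term $j=N-1$ of the sum by $1$, bound the other terms by $2\ln(\tau_{j+1}/\tau_j)$, and apply \eqref{budget}.
Next, $\tau_j(\tau_j^{-2}-\tau_{j+1}^{-2})\le2(\tau_j^{-1}-\tau_{j+1}^{-1})$, so for $k\ge K$,
\begin{equation}\label{height}
\ell_k(0)\le\sum_{j=K}^N\tau_j\omega_j^2\le2s^2\Bigl(\frac1{\tau_K}-\frac1{\tau_N}\Bigr)+\frac{s^2+\eta^2}{\tau_N}\le\Delta=b_K.
\end{equation}

Let $V_0=\{0\}$ and $V_k=\spn\{v_1,\ldots,v_k\}$, which has dimension $k$.
Progress along the valley is measured by the linear functional
\begin{equation*}
\sigma(u)=u^{(N)}/\omega_N.
\end{equation*}
We have $\sigma(v_k)=0$ for $k<K$ and $\sigma(v_k)=1$ for $k\ge K$.
Moreover,
\begin{equation}\label{tail}
u^{(j)}=\sigma(u)\,\omega_j\qquad\text{whenever }u\in V_k\text{ and }K\le k\le j\le N.
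\end{equation}

The first lemma says that a proximal step reveals at most one new piece, provided that it does not start too far ahead.

\begin{lemma}\label{lem:chain}
Let $1\le k\le N$ and $y\in V_{k-1}$.
If $k\ge K$, assume also that $\sigma(y)+\alpha_k\le\tau_k$.
Then $\prox_{\alpha_k\phi}(y)\in y+\alpha_k\conv\{v_1,\ldots,v_k\}$.
\end{lemma}

\begin{proof}
Let $\phi_k=\max\{\ell_1,\ldots,\ell_k\}$ and $u=\prox_{\alpha_k\phi_k}(y)$.
Then $u\in y+\alpha_k\conv\{v_1,\ldots,v_k\}\subset V_k$.
Since $\phi\ge\phi_k$, it suffices to show that $\phi(u)=\phi_k(u)$, for then $u=\prox_{\alpha_k\phi}(y)$.

If $k<K$, then $u^{(k)}\le\alpha_k\gamma_k$ and $u^{(j)}=0$ for $j>k$.
Hence $\ell_k(u)\ge b_k-\alpha_k\gamma_k^2=b_{k+1}>0$.
For $j>k$ we have $\ell_j(u)=\ell_j(0)\le b_{k+1}$, because $\ell_j(0)=b_j$ when $j<K$, and by \eqref{height} when $j\ge K$.

If $k\ge K$, then $\sigma(u)\le\sigma(y)+\alpha_k\le\tau_k$.
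By \eqref{tail},
\begin{equation*}
\ell_j(u)=\sum_{i=j}^N\omega_i^2\bigl(\tau_i-\sigma(u)\bigr),\qquad j\ge k.
\end{equation*}
All the terms are nonnegative, so $\ell_k(u)\ge\cdots\ge\ell_N(u)\ge0$.
\end{proof}

The second lemma says that the valley can be cut off while keeping a minimizer in the unit ball.

\begin{lemma}\label{lem:wall}
For $K\le k<N$, let $H_k=\{u\in\R^N:\langle v_k,u\rangle\le\tau_k\gamma_k^2\}$.
Then $\phi+\iota_{H_k}$ has a minimizer of norm at most $1$, and
\begin{equation}\label{distH}
\dist(u,H_k)=\gamma_k\bigl(\sigma(u)-\tau_k\bigr)_+\qquad\text{for }u\in V_k.
\end{equation}
\end{lemma}

\begin{proof}
For $u\in V_k$, \eqref{tail} gives $\langle v_k,u\rangle=\sigma(u)\gamma_k^2$, which proves \eqref{distH}.

Obtain $\xi'$ from $\xi$ by replacing the coordinate $\tau_j\omega_j$ by $\tau_k\omega_j$ for every $j>k$.
Then $\|\xi'\|\le\|\xi\|\le1$, and $\xi'$ lies on the boundary of $H_k$.
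Therefore $\phi\ge\ell_k\ge\ell_k(\xi')$ on $H_k$.
The vector $\xi-\xi'$ is nonnegative and supported on the coordinates $j>k$.
On those coordinates, every $v_i$ is bounded above by $v_k$.
Thus $0\le\ell_i(\xi')\le\ell_k(\xi')$ for all $i$, and $\phi(\xi')=\ell_k(\xi')$.
\end{proof}

\subsection{A lower bound after finitely many steps}

\begin{proposition}\label{prop:finite}
Assume \eqref{budget}.
If a deterministic proximal method satisfies $\E_k\le\epsilon_k$ for $K<k\le N$, then
\begin{equation*}
\E_N\ge\frac{\eta}{\sqrt2\,\tau_N}.
\end{equation*}
\end{proposition}

\begin{proof}
Take $n=2N$, $x_0=0$ and $R=1$.
For a matrix $U\in\R^{n\times N}$ with $U^TU=I$ and any $\psi\in\mathcal{F}_{0,\infty}(\R^N)$,
\begin{equation}\label{lift}
\prox_{\alpha\,\psi\circ U^T}(y)=y+U\bigl(\prox_{\alpha\psi}(U^Ty)-U^Ty\bigr).
\end{equation}
The function $f_U=\phi\circ U^T$ has the minimizer $U\xi$, which lies in the unit ball by \eqref{xinorm}.
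We show by induction on $k=0,\ldots,N$ that, for some $U$, the run of the method on $f_U$ satisfies, for all $1\le i\le k$,
\begin{equation}\label{ind}
U^Ty_i\in V_{i-1},\qquad -g_i\in U\conv\{v_1,\ldots,v_i\},\qquad \sigma(U^Tx_i)\le\tau_i\ \text{ if }i\ge K.
\end{equation}
For $k=0$ any $U$ will do.
Suppose that $U$ works for $k-1$, and let $y_k$ be the next point chosen on $f_U$.

\smallskip
\noindent(i) \emph{Rotation.}
The orthogonal complement of $UV_{k-1}+\spn\{y_1,\ldots,y_k\}$ has dimension at least $2N-2k+1\ge N-k+1$.
So there is an isometry $U'$ that agrees with $U$ on $V_{k-1}$ and maps $V_{k-1}^\perp$ into this complement.
Then $U'^Ty_i\in V_{k-1}$ for $i\le k$.
For $i<k$, the vectors $U'^Ty_i$ and $U^Ty_i$ both lie in $V_{k-1}$ and have the same inner products with its elements, so they coincide.
By \eqref{lift} and \eqref{ind}, the first $k-1$ answers on $f_{U'}$ and $f_U$ are the same, including the function values.
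Hence $y_k$ is also the same.
Replacing $U$ by $U'$, we keep \eqref{ind} for $i<k$ and gain $y:=U^Ty_k\in V_{k-1}$.

\smallskip
\noindent(ii) \emph{Speed limit.}
We claim that $\sigma(y)+\alpha_k\le\tau_k$ if $k\ge K$.
For $k=K$ this holds because $\sigma(y)=0$.
For $k>K$, consider
\begin{equation*}
\tilde f=(\phi+\iota_{H_{k-1}})\circ U^T.
\end{equation*}
By Lemma~\ref{lem:wall}, it has a minimizer in the unit ball.
For $1\le i<k$ we have $U^Tx_i\in V_{k-1}$ and $\sigma(U^Tx_i)\le\tau_{k-1}$, where $\sigma(U^Tx_i)=0$ if $i<K$.
So $U^Tx_i\in H_{k-1}$.
Thus $\tilde f\ge f_U$, with equality at $x_1,\ldots,x_{k-1}$.
It follows that the method receives the same first $k-1$ answers on $\tilde f$, and chooses the same $y_k$.

The point $\tilde x_k=\prox_{\alpha_k\tilde f}(y_k)$ satisfies $U^T\tilde x_k\in H_{k-1}$.
By \eqref{distH}, and by the bound $\E_k\le\epsilon_k$ applied to $\tilde f$,
\begin{equation*}
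\gamma_{k-1}\bigl(\sigma(y)-\tau_{k-1}\bigr)\le\|y_k-\tilde x_k\|\le\alpha_k\epsilon_k.
\end{equation*}
Since $\gamma_{k-1}\ge s/\tau_{k-1}$, the claim follows from \eqref{tau}.
Lemma~\ref{lem:chain} and \eqref{lift} now give \eqref{ind} for $i=k$ in the run on $f_U$.
This completes the induction.

\smallskip
\noindent(iii) \emph{The last subgradient.}
The vector $\zeta=\sum_{j<K}e_j/\gamma_j+e_N/\omega_N$ satisfies $\langle\zeta,v_i\rangle=1$ for all $i$, and
\begin{equation*}
\|\zeta\|^2\le\frac{\tau_K}{\Delta}+\frac{\tau_N^2}{s^2+\eta^2}\le\frac{2\tau_N^2}{\eta^2}.
\end{equation*}
By \eqref{ind}, $\langle U\zeta,-g_N\rangle=1$.
Hence $\|g_N\|\ge1/\|\zeta\|\ge\eta/(\sqrt2\tau_N)$.
\end{proof}

\section{Proximal steps with clipped momentum}\label{sec:upper}

\subsection{The method}

Algorithm~\ref{alg} takes an accelerated step, but shortens the extrapolation whenever it could push the next subgradient norm above a target $R\rho_k$.
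The weight $A_k$ grows according to the momentum actually used, and the parameter $\lambda$ controls the damping.

\begin{algorithm}[h]
\caption{PPA with clipped momentum}\label{alg}
\SetKwInOut{Input}{input}
\Input{$x_0$, $R$, $\{\alpha_k\}_{k\ge1}$, damping $\lambda\ge1$, targets $\rho_k\in(0,+\infty]$.}
Compute $x_1,g_1$ by \eqref{step} with $y_1=x_0$, and set $z_1=x_1$, $A_1=\alpha_1$\;
\For{$k=2,3,\ldots$}{
$\bar\theta_k=\sqrt{\alpha_k}\big/\bigl(\sqrt{\alpha_k}+\sqrt{A_{k-1}}\bigr)$\;
let $\theta_k$ be the largest $\theta\in[0,\bar\theta_k]$ with $\theta\|z_{k-1}-x_{k-1}\|\le\alpha_k\bigl(R\rho_k-\|g_{k-1}\|\bigr)_+$\;
compute $x_k,g_k$ by \eqref{step} with $y_k=x_{k-1}+\theta_k(z_{k-1}-x_{k-1})$\;
$d_k=A_{k-1}\theta_k/(1-\theta_k)$ and $a_k=(d_k+\lambda\alpha_k)/(1+\lambda)$\;
$A_k=A_{k-1}+a_k$ and $z_k=z_{k-1}-a_kg_k$\;
}
\end{algorithm}

Passing from $f$ to $R^{-2}f(x_0+R\,\cdot)$ leaves $\theta_k$ and $A_k$ unchanged and divides $g_k$ by $R$.
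We therefore take $R=1$ whenever we analyze Algorithm~\ref{alg}.
Write
\begin{equation*}
f_k=f(x_k)-f(x_*),\qquad w_k=z_k-x_k,\qquad m_k=\theta_k\|w_{k-1}\|=\|y_k-x_{k-1}\|.
\end{equation*}

Call step $k\ge2$ \emph{full} if $\theta_k=\bar\theta_k$, and \emph{clipped} otherwise.
We always have $d_k\le\sqrt{\alpha_kA_{k-1}}$, with equality at a full step.
Since $\lambda\ge1$, expanding the square in $\bigl(\sqrt{A_{k-1}}+\sqrt{\alpha_k}/(2+2\lambda)\bigr)^2$ shows that
\begin{equation}\label{full}
\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{\sqrt{\alpha_k}}{2(1+\lambda)}\qquad\text{at a full step.}
\end{equation}
With $A_0=0$, this also holds for $k=1$.
At a clipped step the constraint defining $\theta_k$ is active, so
\begin{equation}\label{clipped}
\alpha_k\rho_k\le m_k+\alpha_k\|g_{k-1}\|\qquad\text{at a clipped step.}
\end{equation}

\subsection{The basic estimates}

\begin{lemma}\label{lem:basic}
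For all positive step sizes and all targets, Algorithm~\ref{alg} with $\|x_0-x_*\|\le R=1$ satisfies
\begin{gather}
\|g_k\|\le\max\{\|g_{k-1}\|,\rho_k\},\qquad k\ge2,\label{safe}\\
\sum_{k\ge1}\alpha_kA_k\|g_k\|^2\le1,\label{gsum}\\
\sum_{k=K+1}^Nm_k\le\sqrt{\frac{1+\lambda}{2\lambda}\ln\frac{A_N}{A_K}},\qquad1\le K<N.\label{length}
\end{gather}
\end{lemma}

\begin{proof}
Let $h=\theta_kw_{k-1}/\alpha_k$, so that $x_k-x_{k-1}=\alpha_k(h-g_k)$.
Monotonicity of $\partial f$ gives $\langle g_k-g_{k-1},g_k-h\rangle\le0$, which is the same as
\begin{equation*}
\bigl\|g_k-\tfrac12(g_{k-1}+h)\bigr\|\le\tfrac12\|g_{k-1}-h\|.
\end{equation*}
Hence $\|g_k\|\le\|g_{k-1}\|+\|h\|$.
As $\|h\|\le(\rho_k-\|g_{k-1}\|)_+$, this proves \eqref{safe}.

For the other two estimates we use the potential
\begin{equation*}
\Phi_k=2A_kf_k+\|z_k-x_*\|^2+\lambda\|w_k\|^2\ge0.
\end{equation*}
From $f_1\le\langle g_1,x_1-x_*\rangle$ and $x_0=x_1+\alpha_1g_1$ we get $\Phi_1+\alpha_1A_1\|g_1\|^2\le\|x_0-x_*\|^2\le1$.

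Fix $k\ge2$, write $w=w_{k-1}$, and drop the index $k$ from $\alpha,\theta,a,d,g$.
Then
\begin{equation*}
x_k=x_{k-1}+\theta w-\alpha g=z_{k-1}-(1-\theta)w-\alpha g,\qquad w_k=(1-\theta)w-(a-\alpha)g.
\end{equation*}
Convexity gives $f_k-f_{k-1}\le\langle g,x_k-x_{k-1}\rangle$ and $f_k\le\langle g,x_k-x_*\rangle$.
Adding these with the weights $2A_{k-1}$ and $2a$ yields
\begin{equation*}
2A_kf_k-2A_{k-1}f_{k-1}\le2\bigl(A_{k-1}\theta-a(1-\theta)\bigr)\langle g,w\rangle+2a\langle g,z_{k-1}-x_*\rangle-2\alpha A_k\|g\|^2.
\end{equation*}
The other two parts of the potential change by
\begin{align*}
\|z_k-x_*\|^2-\|z_{k-1}-x_*\|^2&=-2a\langle g,z_{k-1}-x_*\rangle+a^2\|g\|^2,\\
\lambda\|w_k\|^2-\lambda\|w\|^2&=-\lambda\theta(2-\theta)\|w\|^2-2\lambda(1-\theta)(a-\alpha)\langle g,w\rangle\\
&\qquad+\lambda(a-\alpha)^2\|g\|^2.
\end{align*}
Add the three relations.
The terms in $\langle g,w\rangle$ cancel, because $a+\lambda(a-\alpha)=d$ and $(1-\theta)d=A_{k-1}\theta$.
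Moreover,
\begin{equation*}
a^2+\lambda(a-\alpha)^2=\frac{d^2+\lambda\alpha^2}{1+\lambda}\le\alpha A_{k-1}+\alpha a=\alpha A_k.
\end{equation*}
Thus $\Phi_k-\Phi_{k-1}\le-\alpha A_k\|g\|^2-\lambda\theta(2-\theta)\|w\|^2$.
Summation gives
\begin{equation}\label{energy}
\sum_{k\ge1}\alpha_kA_k\|g_k\|^2+\lambda\sum_{k\ge2}\theta_k(2-\theta_k)\|w_{k-1}\|^2\le1,
\end{equation}
which contains \eqref{gsum}.

Finally, $\ln(1+t)\ge2t/(2+t)$ for $t\ge0$, so
\begin{equation*}
\ln\frac{A_k}{A_{k-1}}\ge\ln\Bigl(1+\frac{d_k}{(1+\lambda)A_{k-1}}\Bigr)\ge\frac2{1+\lambda}\cdot\frac{d_k}{2A_{k-1}+d_k}=\frac2{1+\lambda}\cdot\frac{\theta_k}{2-\theta_k}.
\end{equation*}
By the Cauchy--Schwarz inequality and \eqref{energy},
\begin{equation*}
\Bigl(\sum_{k=K+1}^Nm_k\Bigr)^2\le\frac1\lambda\sum_{k=K+1}^N\frac{\theta_k}{2-\theta_k}\le\frac{1+\lambda}{2\lambda}\ln\frac{A_N}{A_K}.\qedhere
\end{equation*}
\end{proof}

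\section{Proof of the tight rate}\label{sec:proof}

\subsection{Arbitrary step sizes}

To apply Proposition~\ref{prop:finite} we need to bound $\tau_m$.
Unrolling \eqref{tau} and using $1+t\le e^t$, we get, for $m\ge K$,
\begin{equation}\label{unroll}
\tau_m\le\tau_Ke^{S(K,m)}+\sum_{j=K+1}^m\alpha_je^{S(j,m)},\qquad S(j,m):=\frac1s\sum_{k=j+1}^m\alpha_k\epsilon_k.
\end{equation}
Comparison with integrals gives, for $0<r<1$,
\begin{equation}\label{integrals}
\sum_{k=j+1}^m\frac{\alpha_k}{T_k}\le\ln\frac{T_m}{T_j},\qquad
\sum_{j=1}^m\alpha_j\Bigl(\frac{T_m}{T_j}\Bigr)^r\le\frac{T_m}{1-r}.
\end{equation}

Suppose that \eqref{main1} fails.
Then there is $c>0$ with $8c^2<1$ such that $\E_k\le\epsilon_k:=c/(T_k\sqrt{\ln k})$ for all large $k$.
Fix $\eta>0$ with $8c^2+5\eta^2<1$.
Let $K$ be large and put $s=2c/\sqrt{\ln K}$.
Then $S(j,m)\le\frac12\ln(T_m/T_j)$ for $K\le j\le m$, and \eqref{unroll} and \eqref{integrals} give
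\begin{equation}\label{taubound}
\tau_m\le K\sqrt{T_KT_m}+2T_m,\qquad m\ge K.
\end{equation}
In particular, $\tau_m\le3K\tau_K$ as long as $T_m\le K^2T_K$.
As $K\to\infty$,
\begin{equation*}
10s^2+5\eta^2+2s^2\ln(3K)\to5\eta^2+8c^2<1.
\end{equation*}
So, for large $K$, condition \eqref{budget} holds for every $N>K$ with $T_{N-1}\le K^2T_K$.
There are two cases.

\smallskip
\noindent(i) If $T_k\to\infty$, let $N$ be the first index with $T_N\ge K^2T_K$.
Then $\tau_N\le3T_N$ by \eqref{taubound}, and Proposition~\ref{prop:finite} gives $T_N\E_N\ge\eta/(3\sqrt2)$.
For large $K$ this contradicts $T_N\E_N\le c/\sqrt{\ln K}$.

\smallskip
\noindent(ii) If $\{T_k\}$ is bounded, fix $K$ so large that also $T_m\le K^2T_K$ for all $m$.
Proposition~\ref{prop:finite} gives $\E_N\ge\eta/(3\sqrt2K\tau_K)$ for all $N>K$.
This contradicts $\epsilon_N\to0$.

\smallskip
We have thus established our first main result.

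\begin{theorem}\label{thm:all}
For every sequence of positive step sizes and every deterministic proximal method $\M$,
\begin{equation*}
\limsup_{N\to\infty}\;T_N\sqrt{\ln N}\;\E_N(\M)\ge\frac1{\sqrt8}.
\end{equation*}
\end{theorem}

\subsection{Polynomial step sizes}

Now assume \eqref{poly}, and put $q=p/(p+1)$.
Then
\begin{equation}\label{asym}
T_k=k^{p+o(1)},\qquad\sum_{i=1}^k\sqrt{\alpha_i}=k^{(p+1)/2+o(1)},\qquad\frac{T_{k-1}}{T_k}\to1.
\end{equation}
Since $\ln T_N\sim p\ln N$, the identity \eqref{main2} is equivalent to
\begin{equation}\label{target}
\inf_\M\;\limsup_{N\to\infty}\;T_N\sqrt{\ln T_N}\;\E_N(\M)=\sqrt{\frac{p+1}8}.
\end{equation}

\paragraph{The lower bound.}
Suppose that $\E_k\le\epsilon_k:=c/(T_k\sqrt{\ln T_k})$ for all large $k$, where $c>0$ and $8c^2<p+1$.
As $1-q=1/(p+1)$, we can fix $r\in(0,1)$ and $\eta>0$ with
\begin{equation}\label{reta}
\frac{8c^2(1-q)}{r^2}+5\eta^2<1.
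\end{equation}
For large $N$, put
\begin{equation*}
\Lambda=\ln T_N,\qquad K=\lceil N^{q^2}\rceil,\qquad s=\frac{2c}{r\sqrt\Lambda}.
\end{equation*}
By \eqref{asym}, $\ln T_K=(q^2+o(1))\Lambda$ and $\ln\tau_K=(q+o(1))\Lambda$.
For $K\le j\le N$,
\begin{equation*}
S(j,N)\le\frac cs\int_{T_j}^{T_N}\frac{dt}{t\sqrt{\ln t}}=r\sqrt\Lambda\bigl(\sqrt\Lambda-\sqrt{\ln T_j}\bigr)\le r\ln\frac{T_N}{T_j}.
\end{equation*}
In \eqref{unroll}, use the middle expression for $j=K$ and the last one for $j>K$.
Since $q+r(1-q)<1$, we obtain from \eqref{integrals}, for large $N$,
\begin{equation*}
\tau_N\le T_N^{\,q+r(1-q)+o(1)}+\frac{T_N}{1-r}\le\frac{2T_N}{1-r}.
\end{equation*}
Consequently $\ln(\tau_{N-1}/\tau_K)\le(1-q+o(1))\Lambda$, and \eqref{reta} implies \eqref{budget} for large $N$.
Proposition~\ref{prop:finite} gives $T_N\E_N\ge\eta(1-r)/(2\sqrt2)$, contradicting $T_N\epsilon_N\to0$.
This proves ``$\ge$'' in \eqref{target}.

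\paragraph{The upper bound.}
Fix $c>0$ with $8c^2>p+1$, that is, $q+1/(8c^2)<1$.
We proceed in three steps.

\smallskip
\noindent(i) \emph{The parameters.}
Choose $\lambda\ge1$, $\beta\in(q,1)$, $\nu>1$ and $\delta>0$ such that
\begin{equation*}
\nu(\beta+\mu)<1\quad\text{with}\quad\mu:=\frac{1+\lambda}{8\lambda c^2},\qquad\text{and}\qquad\frac{1+\delta}\beta<\frac1q.
\end{equation*}
Put $C=1+2(1+\lambda)/\delta$.
For an integer $k_0$ with $T_{k_0}>1$, run Algorithm~\ref{alg} with $\rho_k=+\infty$ for $k\le k_0$ and
\begin{equation}\label{rho}
\rho_k=\frac{2c}{\alpha_k}\bigl(\sqrt{\ln T_k}-\sqrt{\ln T_{k-1}}\bigr)\le\frac{c}{T_{k-1}\sqrt{\ln T_{k-1}}},\qquad k>k_0.
\end{equation}
We take $k_0$ so large that
\begin{gather}
\sqrt{\alpha_k}\,\rho_k\le T_k^{-(1+\delta)/(2\beta)}\quad\text{for all }k>k_0,\label{ca}\\
\sum_{k>k_0}\frac{\alpha_k^2}{\alpha_{k-1}T_{k-1}^\nu}\le1,\label{cb}\\
\Bigl(\frac1{2(1+\lambda)}\sum_{k=1}^{k_0}\sqrt{\alpha_k}\Bigr)^{2\beta}\ge T_{k_0},\label{cc}\\
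\bigl(1-\sqrt{\nu(\beta+\mu)}\bigr)\sqrt{\ln T_{k_0}}\ge\frac C{2c}.\label{cd}
\end{gather}
This is possible by \eqref{asym}.
Indeed, $\sqrt{\alpha_k}\rho_k=T_k^{-1/(2q)+o(1)}$, the terms in \eqref{cb} are $k^{-1-(\nu-1)p+o(1)}$, and the left-hand side of \eqref{cc} is $T_{k_0}^{\beta/q+o(1)}$.
None of the parameters depends on $f$, $n$ or $N$.

\smallskip
\noindent(ii) \emph{Growth of the weights.}
We prove by induction that
\begin{equation}\label{growth}
A_N\ge T_N^\nu\qquad\text{for all }N\ge k_0.
\end{equation}
No step up to $k_0$ is clipped, so \eqref{full} and \eqref{cc} give $A_{k_0}^\beta\ge T_{k_0}>1$.
Let $N\ge k_0$, and assume \eqref{growth} for the indices in $[k_0,N)$.
Let $K$ be the last index in $[k_0,N]$ with $A_K^\beta\ge T_K$.
If $K=N$, we are done because $1/\beta>\nu$.

Otherwise we estimate $\sum_{k=K+1}^N\alpha_k\rho_k$.
For $K<k\le N$ we have $T_k>A_k^\beta$, so $\sqrt{\alpha_k}\rho_k\le A_k^{-(1+\delta)/2}$ by \eqref{ca}.
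If step $k$ is full, then \eqref{full} gives
\begin{equation*}
\alpha_k\rho_k\le2(1+\lambda)\frac{\sqrt{A_k}-\sqrt{A_{k-1}}}{A_k^{(1+\delta)/2}}\le2(1+\lambda)\int_{\sqrt{A_{k-1}}}^{\sqrt{A_k}}\frac{dt}{t^{1+\delta}}.
\end{equation*}
As $A_K>1$, the full steps contribute at most $2(1+\lambda)/\delta$ in total.

For the clipped steps we use \eqref{clipped}.
By the Cauchy--Schwarz inequality, \eqref{gsum}, the induction hypothesis and \eqref{cb},
\begin{equation*}
\sum_{k=K+1}^N\alpha_k\|g_{k-1}\|\le\Bigl(\sum_{k=K+1}^N\frac{\alpha_k^2}{\alpha_{k-1}A_{k-1}}\Bigr)^{1/2}\le1.
\end{equation*}
Together with \eqref{length}, these estimates give
\begin{equation*}
2c\bigl(\sqrt{\ln T_N}-\sqrt{\ln T_K}\bigr)=\sum_{k=K+1}^N\alpha_k\rho_k\le C+2c\sqrt{\mu\ln(A_N/A_K)}.
\end{equation*}
Now use $\ln T_K\le\beta\ln A_K$ and the Cauchy--Schwarz inequality:
\begin{equation*}
\sqrt{\ln T_N}-\frac C{2c}\le\sqrt{\beta\ln A_K}+\sqrt{\mu\ln(A_N/A_K)}\le\sqrt{(\beta+\mu)\ln A_N}.
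\end{equation*}
By \eqref{cd}, the left-hand side is at least $\sqrt{\nu(\beta+\mu)\ln T_N}$.
This proves \eqref{growth}.

\smallskip
\noindent(iii) \emph{The last subgradient.}
Fix $t\in(0,1)$, and let $N$ be so large that $tT_N>T_{k_0}$.
The set $J=\{j\le N:T_j>tT_N\}$ lies in $(k_0,N]$, and $\sum_{j\in J}\alpha_j\ge(1-t)T_N$.
By \eqref{gsum} and \eqref{growth}, some $j\in J$ satisfies
\begin{equation*}
\|g_j\|^2\le\frac1{(1-t)t^\nu T_N^{1+\nu}}.
\end{equation*}
Applying \eqref{safe} and \eqref{rho} for $k=j+1,\ldots,N$, we conclude that
\begin{equation*}
\|g_N\|\le\max\Bigl\{\frac{T_N^{-(1+\nu)/2}}{\sqrt{(1-t)t^\nu}},\ \frac c{tT_N\sqrt{\ln(tT_N)}}\Bigr\}.
\end{equation*}
The right-hand side does not depend on $f$ or $n$, so it bounds $\E_N$.
Since $\nu>1$, we get $\limsup_NT_N\sqrt{\ln T_N}\,\E_N\le c/t$.
Letting $t\uparrow1$ bounds this upper limit by $c$.
As $c>\sqrt{(p+1)/8}$ was arbitrary, ``$\le$'' holds in \eqref{target}.

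\smallskip
The two bounds together give our second main result.

\begin{theorem}\label{thm:tight}
Let $\alpha_k=k^{p-1+o(1)}$ with $p>0$.
Then
\begin{equation*}
\inf_\M\;\limsup_{N\to\infty}\;T_N\sqrt{\ln N}\;\E_N(\M)=\sqrt{\frac{p+1}{8p}},
\end{equation*}
where the infimum is over all deterministic proximal methods.
The infimum over the instances of Algorithm~\ref{alg} has the same value.
\end{theorem}

\noindent Letting $p\to\infty$ shows that the constant $1/\sqrt8$ in Theorem~\ref{thm:all} is the largest one valid for all step sizes.

\subsection{The role of the radius}

Algorithm~\ref{alg} uses $R$ in its clipping rule.
A one-dimensional argument in the spirit of \cite{TFZH26,VG26} shows that some use of $R$ is unavoidable.

Let $T_k\to\infty$, and let $\M$ be a method whose choices do not depend on $R$.
Run it from $x_0=0$ with the answers of $f(x)=-x$ on $\R$.
Then $x_k=y_k+\alpha_k$ and $|g_k|=1$.
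Put $M_k=\max\{1,x_1,\ldots,x_k\}$.
The function $f+\iota_{(-\infty,M_k]}$ gives the same first $k$ answers and is admissible with $R=M_k$.
Steps $k$ and $k+1$ on this function show that
\begin{equation*}
1\le\E_kM_k,\qquad y_{k+1}-M_k\le\alpha_{k+1}\E_{k+1}M_k.
\end{equation*}
In particular, $M_{k+1}\le(1+\alpha_{k+1}\E_{k+1})M_k+\alpha_{k+1}$.

Suppose that $\E_k\le r/T_k$ for all $k>K$, where $0<r<1$.
As in \eqref{unroll} and \eqref{integrals},
\begin{equation*}
M_N\le M_K\Bigl(\frac{T_N}{T_K}\Bigr)^r+\frac{T_N}{1-r}.
\end{equation*}
Hence $1\le\E_NM_N\le r/(1-r)+o(1)$, which forces $r\ge1/2$.
This proves the following statement.

\begin{proposition}\label{prop:noR}
If $T_N\to\infty$ and the choices of a deterministic proximal method $\M$ do not depend on $R$, then $\limsup_{N\to\infty}T_N\E_N(\M)\ge1/2$.
\end{proposition}

\noindent This covers every method $y_k=x_0-\sum_{i<k}h_{k,i}g_i$ whose coefficients depend only on the step sizes.
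Optimizing such coefficients therefore cannot produce the rate of Theorem~\ref{thm:tight}.

\subsection{Weighted norms and smooth functions}\label{sec:ext}

Let $B$ be symmetric positive definite and $\|x\|_B=\langle Bx,x\rangle^{1/2}$.
As in \cite{GY23}, one may use $\|\cdot\|_B$ in the proximal mapping and in the initial condition, and measure $g_k=B(y_k-x_k)/\alpha_k$ in $\|\cdot\|_{B^{-1}}$.
The change of variables $x\mapsto B^{1/2}x$ turns this setting into ours.
So Theorems~\ref{thm:all} and~\ref{thm:tight} remain true when a matrix $B$ is prescribed in each dimension.

Next, let $\alpha_k\equiv1/L$.
The convex functions on $\R^n$ with $L$-Lipschitz gradient are exactly the Moreau envelopes
\begin{equation*}
F(y)=\min_x\Bigl\{f(x)+\frac L2\|x-y\|^2\Bigr\},\qquad f\in\mathcal{F}_{0,\infty}(\R^n);
\end{equation*}
see \cite[Theorem~18.15]{BC17}.
The functions $F$ and $f$ have the same minimizers, and \eqref{step} gives
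\begin{equation*}
\nabla F(y_k)=g_k,\qquad F(y_k)=f(x_k)+\frac{\|g_k\|^2}{2L}.
\end{equation*}
Thus the answers $(x_k,f(x_k))$ and $(\nabla F(y_k),F(y_k))$ determine each other.
Theorem~\ref{thm:tight} with $p=1$ and $T_N=N/L$ now reads as follows.

\begin{corollary}\label{cor:smooth}
Consider deterministic methods that know $L$ and $R$ and query the value and gradient of $F$ at points $y_1,y_2,\ldots$.
Then
\begin{equation*}
\inf_{\text{methods}}\;\limsup_{N\to\infty}\;N\sqrt{\ln N}\;\sup\frac{\|\nabla F(y_N)\|}{LR}=\frac12,
\end{equation*}
where the supremum is over all dimensions, all starting points $x_0$, and all convex $F$ with $L$-Lipschitz gradient and a minimizer within distance $R$ of $x_0$.
\end{corollary}

\section{Concluding remarks}\label{sec:conc}

We have determined how far the bound of Gu and Yang can be improved while remaining valid for the latest subgradient at all large iterations.
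For deterministic methods with a known radius, polynomial step sizes and unrestricted dimension, the gain is of order $\sqrt{\ln N}$, with the constant in Theorem~\ref{thm:tight}.
No prescribed step sizes allow a gain of larger order.

The upper bound is asymptotic, and the initial phase of Algorithm~\ref{alg} required by our proof becomes long as the constant approaches its optimal value.
We have not shown that a single method attains the infimum.
Our lower bounds do not address a fixed dimension or guarantees in expectation for randomized methods.

\end{document}
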